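# Convergence of Batch Asynchronous Stochastic Approximation Without a Uniform Contraction Constant: An Exact Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch asynchronous stochastic approximation (BASA) seeks a fixed point from noisy measurements, updating only some components at each step. Karandikar and Vidyasagar showed that it converges under biased, state-dependent noise when the map is an $\ell_\infty$-contraction with a constant $\gamma<1$. We allow a factor $\gamma(r)$ that increases to one with the size $r$ of the iterates, and determine how much contraction is needed. Under their noise and step size conditions, convergence is guaranteed if and only if $\int^\infty(1-\gamma(r))\,dr/r=\infty$. For a given nonincreasing Robbins–Monro sequence $\{\beta_n\}$, used with either a local or a global clock, convergence is guaranteed for all update schedules and all constant noise levels if and only if

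$$\liminf_{\lambda\downarrow0}\ \frac{\sum_n\min\{\beta_n^2,\lambda\beta_n^{3/2}\}}{\int_1^\infty\min\{1-\gamma(r),\lambda\}\,dr/r}=0.$$

Boundedness of the iterates is part of the conclusion. The results also cover unbounded delays, growing noise levels and sublinear noise growth. We apply them to importance-weighted $Q$-learning with nonlinear discounting.

## 1 Introduction and Literature Review

### 1.1 Literature Review

Stochastic approximation (SA), which goes back to Robbins and Monro [15], looks for a fixed point of $g:\mathbb R^d\to\mathbb R^d$ through the recursion

$$\theta_{t+1}=(1-\alpha_t)\theta_t+\alpha_t\big(g(\theta_t)+\xi_{t+1}\big),$$

where $\alpha_t$ is a step size and $\xi_{t+1}$ is a measurement error. In Reinforcement Learning (RL), the components are usually updated at different times, and the error grows with the iterates. The main difficulty is then to prove that the iterates stay bounded.

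Tsitsiklis [17] and Jaakkola, Jordan and Singh [11] overcame this difficulty for contractions in a weighted $\ell_\infty$-norm; see also [5, Chapter 4]. The work closest to ours is that of Karandikar and Vidyasagar [12]. Their Theorems 1 and 2 give boundedness and convergence for arbitrary batches, maps with bounded memory, biased errors and growing variances. A later version [13] adds rates. These contraction theorems all use a single constant $\gamma<1$, however large the iterates are.

Other approaches replace this assumption with different restrictions. The stability test of Borkar and Meyn [7], extended by Yu, Wan and Sutton [20], needs balanced updates and an asymptotically stable scaling limit of $g(\theta)-\theta$. When the contraction factor tends to one at infinity, that limit can vanish along a ray. The boundedness theorem of Yu and Bertsekas [19] for shortest path problems uses the special form of the noise in $Q$-learning.

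Nonexpansive maps are studied in [1, 6, 9]. For general norms and scalar steps $n^{-\nu}$, Bravo and Cominetti [9] prove almost sure convergence when $\nu>2/3$ and the variance is bounded. Blaser and Zhang [6] treat Markovian noise when $\nu>4/5$. Nguyen et al. [14] find sharp relations between step sizes and noise moments for synchronous SA, under a quadratic drift condition or Euclidean nonexpansiveness.

We know of no earlier result that identifies how fast an $\ell_\infty$-contraction factor may approach one.

### 1.2 Contributions of the Paper

Theorems 1 and 2 contain the corresponding theorems of [12]. They replace the uniform contraction constant by a comparison between the accumulated noise and the accumulated contraction margin. Theorem 3 shows that, for every monotone clock and every margin in our class, this comparison is necessary as well as sufficient.

For example, the conclusion of [12] remains true, with no new condition on the steps, when $1-\gamma(r)$ is of order $1/\log r$. It becomes false for the order $(\log r)^{-q}$ with any $q>1$. In that case the steps $n^{-\nu}$ guarantee convergence exactly when $\nu>2q/(3q+1)$.

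Several ingredients are borrowed:

- Subtracting the filtered noise and allowing unbounded delays follow [17].
- The potential $W^2/G$ in Lemma 2 is adapted from proofs of Davis's martingale inequality [3, 10].
- The localization in Section 2.4 is that of Robbins and Siegmund [16].
- The two sides of our criterion have the form of $K$-functionals from interpolation theory, and Lemma 3 uses a discrete form of Hardy's lemma; see [4].

## 2 Batch Asynchronous Stochastic Approximation

### 2.1 Problem Set-Up

Throughout, $\|\cdot\|$ is the $\ell_\infty$-norm, $[d]=\{1,\dots,d\}$, $a\vee b=\max\{a,b\}$, and $\|\theta_0^t\|=\max_{s\le t}\|\theta_s\|$. We write $E_t$ and $\operatorname{Var}_t$ for the conditional mean and variance with respect to a filtration $\{\mathcal F_t\}$. The BASA recursion, in the form [12, Eq. (44)], is

$$\theta_{t+1,i}=(1-\alpha_{t,i})\theta_{t,i}+\alpha_{t,i}(\eta_{t,i}+\xi_{t+1,i}),\qquad i\in[d].\tag{1}$$

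Here $\alpha_{t,i}\in[0,1)$, and the processes $\theta_t,\alpha_t,\eta_t,\xi_t$ are adapted. Typically $\eta_t=h(t,\theta_0^t)$ for a measurement function $h$ with memory. Components outside the current batch have $\alpha_{t,i}=0$.

Often an updated component uses the step $\beta_n$ from a deterministic sequence. With a *global clock*, $n=t$. With a *local clock*, $n$ is the number of earlier updates of that component.

We describe the noise growth and the contraction by a *profile* $(\psi,\varepsilon)$ of functions on $[1,\infty)$:

- $\psi$ is nondecreasing and 1-Lipschitz, with $\psi(1)=1$. Thus $1\le\psi(r)\le r$.
- $\varepsilon$ is continuous and nonincreasing, with values in $(0,1/2]$.

Define

$$f(r)=r-\varepsilon(r)\psi(r),\qquad J(\lambda)=\int_1^\infty\frac{\min\{\varepsilon(r),\lambda\}}{\psi(r)}\,dr\quad(\lambda>0).\tag{2}$$

The principal case is $\psi(r)=r$, in which $f(r)=\gamma(r)r$ with $\gamma=1-\varepsilon$.

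The function $f$ is increasing, because $\varepsilon(r')\psi(r')\le\varepsilon(r)\psi(r)+(r'-r)/2$ for $r'>r$. Also, $J$ is infinite everywhere if $\int_1^\infty\varepsilon/\psi=\infty$, and finite everywhere otherwise. Since $\int_1^\infty dr/\psi(r)=\infty$, monotone convergence gives

$$J(\lambda)/\lambda\to\infty\quad\text{as }\lambda\downarrow0.\tag{3}$$

### 2.2 Assumptions and Theorem Statements

Fix a profile. Relations between random variables are understood almost surely.

**(N)** There are nonnegative $\mathcal F_t$-measurable $\mu_{t,i},\sigma_{t,i}$ such that

$$|E_t\xi_{t+1,i}|\le\mu_{t,i}\,\psi(1\vee\|\theta_0^t\|),\qquad \operatorname{Var}_t(\xi_{t+1,i})\le\sigma_{t,i}^2\,\psi(1\vee\|\theta_0^t\|)^2.$$

**(S1)** With $v_{t,i}=\alpha_{t,i}^2\sigma_{t,i}^2$, we have $\sum_tv_{t,i}<\infty$ and $\sum_t\alpha_{t,i}\mu_{t,i}<\infty$ for each $i$.

**(S2)** $\sum_t\alpha_{t,i}=\infty$ for each $i$.

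**(S3)** Define $\rho_{0,i}=1/2$ and

$$\rho_{t+1,i}=\min\Big\{\tfrac12,\sqrt{(1-\alpha_{t,i})^2\rho_{t,i}^2+v_{t,i}}\Big\},\qquad K(\lambda)=\sum_{t,i}v_{t,i}\min\Big\{1,\frac{\lambda}{\rho_{t+1,i}}\Big\}.$$

There is a deterministic sequence $\lambda_k\downarrow0$ along which $K(\lambda_k)/J(\lambda_k)\to0$ in probability.

**(F1)** There are constants $r_0\ge1$ and $t_0$ such that $\|\eta_t\|\le f(r_0\vee\|\theta_0^t\|)$ for $t\ge t_0$.

**(F2)** There are $\pi^*\in\mathbb R^d$ and a continuous nondecreasing $\varphi:[0,\infty)\to[0,\infty)$, with $\varphi(r)<r$ for $r>0$, such that

$$\|\eta_t-\pi^*\|\le\varphi\Big(\max_{\tau_t\le s\le t}\|\theta_s-\pi^*\|\Big)+o_t.$$

Here $\tau_t\le t$ and $o_t$ may be random, with $\tau_t\to\infty$ and $o_t\to0$.

We comment on these assumptions before stating the results.

1. Under (S1), $K(\lambda)\le\sum_{t,i}v_{t,i}<\infty$. Hence **(S3) holds automatically whenever**
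$$\int_1^\infty\frac{\varepsilon(r)}{\psi(r)}\,dr=\infty.\tag{4}$$

2. The setting of [12] corresponds to $\psi(r)=r$ and constant $\varepsilon$, for which (4) holds. The noise, step size and growth assumptions there imply our (N), (S1), (S2) and (F1). Their contraction assumptions give our (F2) for $t\ge\Delta$, where $\Delta$ is the memory length, with $\varphi(r)=\gamma r$, $\tau_t=t-\Delta+1$ and deterministic $o_t$. This in turn gives (F1) with $\varepsilon=(1-\gamma)/2$.

3. Condition (F2) is a nonlinear contraction condition in the spirit of [8]. It imposes no uniform margin, either near $\pi^*$ or at infinity.

4. The quantity $\rho_{t,i}$ is a capped nominal standard deviation of the filtered noise. The factor $\min\{1,\lambda/\rho\}$ records that noise much larger than the margin drives the iterates outward less efficiently than its variance suggests.

**Theorem 1.** *Under (N), (S1), (S3) and (F1), $\sup_t\|\theta_t\|<\infty$ almost surely.*

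**Theorem 2.** *If (S2) and (F2) also hold, then $\theta_t\to\pi^*$ almost surely.*

For the exact criterion, call sequences $\beta_n\in(0,1)$ and $s_n>0$ a *regular clock* if $\beta_n$ and $a_n:=s_n\sqrt{\beta_n}$ are nonincreasing, and

$$\sum_n\beta_n=\infty,\qquad\sum_n\beta_n^2s_n^2=\sum_n\beta_na_n^2<\infty.$$

A process *runs on* this clock if, for some constant $\sigma>0$, every update with index $n$ has step $\beta_n$ and noise level $\sigma_{t,i}=\sigma s_n$. The usual case is $s_n\equiv1$. Put

$$K_\beta(\lambda)=\sum_n\beta_na_n\min\{a_n,\lambda\}.$$

Call a process (1) *admissible* if it satisfies (N), (S1), (S2), (F1) and (F2).

**Theorem 3.** *Fix a profile, a regular clock, and either the local or the global convention. Every admissible process running on this clock converges almost surely to its $\pi^*$ if and only if*

$$\liminf_{\lambda\downarrow0}\frac{K_\beta(\lambda)}{J(\lambda)}=0.\tag{5}$$

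*If (5) fails, there are such processes with $\|\theta_t\|\to\infty$ with probability arbitrarily close to one. They have $d=2$, unbiased noise, and $\eta_t=g(\theta_t)$, where*

$$g(x,y)=\big(f(|y|),f(|x|)\big)\tag{6}$$

*and $f$ is extended to $[0,1]$ by $f(r)=rf(1)$.*

**Corollary 1.** *Every admissible process for a given profile converges almost surely if and only if (4) holds.*

**Corollary 2.** *Let $s_n\equiv1$ and $\beta_n=(n+2)^{-\nu}$ with $1/2<\nu\le1$, and let $q>0$.*

1. *If $\psi(r)=r$ and $\varepsilon(r)\asymp(\log r)^{-q}$ as $r\to\infty$, then (5) holds if and only if $\nu>2q/(3q+1)$.*
2. *If $\psi(r)=r^\kappa$ with $0\le\kappa\le1$, and $\varepsilon(r)\asymp r^{-q}$, then (5) holds if and only if $\nu>2q/(3q+1-\kappa)$.*

If the margin $\varepsilon\psi$ is strictly increasing, the map (6) satisfies $\|g(\theta)-g(\theta')\|<\|\theta-\theta'\|$ for all $\theta\ne\theta'$. For such margins, the criteria are therefore sharp even among memoryless maps that strictly decrease every distance.

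### 2.3 A Majorant for the Iterates

Assume (N) and (F1). We construct a nondecreasing bound $\Lambda_t$ for the iterates. For each component we also track its filtered noise $W_{t,i}$, and a gap $G_{t,i}$ below $\Lambda_t$ that is wide enough to contain this noise.

Write $\psi_t=\psi(\Lambda_t)$ and $\varepsilon_t=\varepsilon(\Lambda_t)$. Start from

$$\Lambda_{t_0}=2(r_0\vee\|\theta_0^{t_0}\|),\qquad W_{t_0,i}=0,\qquad G_{t_0,i}=\Lambda_{t_0}/2.$$

For $t\ge t_0$, define successively

$$\begin{aligned}
W_{t+1,i}&=(1-\alpha_{t,i})W_{t,i}+\alpha_{t,i}(\xi_{t+1,i}-E_t\xi_{t+1,i}),\\
A_{t,i}&=(1-\alpha_{t,i})G_{t,i}+\alpha_{t,i}\varepsilon_t\psi_t,\\
B_{t,i}&=\max\{A_{t,i},\rho_{t+1,i}\psi_t\},\\
D_{t,i}&=\max\{B_{t,i},|W_{t+1,i}|\}-A_{t,i},\\
\Lambda_{t+1}&=\Lambda_t+2\sum_i(D_{t,i}+\alpha_{t,i}\mu_{t,i}\psi_t),\\
G_{t+1,i}&=A_{t,i}-\alpha_{t,i}\mu_{t,i}\psi_t+\Lambda_{t+1}-\Lambda_t.
\end{aligned}$$

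The variables $\rho_{t+1,i}$, $A_{t,i}$ and $B_{t,i}$ are $\mathcal F_t$-measurable, and $D_{t,i}\ge0$. In the next two lemmas we suppress the index $i$.

**Lemma 1.** *For all $t\ge t_0$,*

$$\|\theta_0^t\|\le\Lambda_t,\qquad|\theta_t-W_t|\le\Lambda_t-G_t,\qquad G_t\ge\max\{|W_t|,\varepsilon_t\psi_t,\rho_t\psi_t\}.\tag{7}$$

*Proof.* The bounds hold at $t_0$, because $\psi(r)\le r$ and $\varepsilon,\rho\le1/2$. Suppose they hold at $t$. Since $f$ and $\psi$ are nondecreasing, $|\eta_t|\le\Lambda_t-\varepsilon_t\psi_t$ and $|E_t\xi_{t+1}|\le\mu_t\psi_t$. Therefore

$$\begin{aligned}|\theta_{t+1}-W_{t+1}|&\le(1-\alpha_t)(\Lambda_t-G_t)+\alpha_t(\Lambda_t-\varepsilon_t\psi_t)+\alpha_t\mu_t\psi_t\\&=\Lambda_{t+1}-G_{t+1}.\end{aligned}$$

This is the second bound. Next, $(\Lambda_{t+1}-\Lambda_t)/2\ge D_t+\alpha_t\mu_t\psi_t$ and $A_t\ge\varepsilon_t\psi_t$, so

$$G_{t+1}\ge\max\{B_t,|W_{t+1}|\}+\tfrac12(\Lambda_{t+1}-\Lambda_t),\qquad B_t\ge\psi_t\max\{\varepsilon_t,\rho_{t+1}\}.\tag{8}$$

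We have $\psi_{t+1}\le\psi_t+\Lambda_{t+1}-\Lambda_t$, $\varepsilon_{t+1}\le\varepsilon_t\le1/2$ and $\rho_{t+1}\le1/2$. Hence (8) gives the third bound at $t+1$. The second and third bounds imply $|\theta_{t+1}|\le\Lambda_{t+1}$ in every component, which gives the first. ∎

**Lemma 2.** *Let $Y_t=W_t^2/G_t$. Then*

$$E_t(D_t+Y_{t+1})\le Y_t+\frac{2v_t\psi_t}{\max\{\varepsilon_t,\rho_{t+1}\}}.$$

*Proof.* Write $D_t=(B_t-A_t)+(|W_{t+1}|-B_t)^+$. If $B_t>A_t$, then $B_t=\rho_{t+1}\psi_t$, while $A_t\ge(1-\alpha_t)\rho_t\psi_t$ by (7). Thus $B_t^2-A_t^2\le v_t\psi_t^2$. In all cases,

$$B_t-A_t\le v_t\psi_t^2/B_t.\tag{9}$$

For $w\ge0$ and $b>0$,

$$(w-b)^++\frac{w^2}{w\vee b}\le\frac{w^2}{b}.$$

Indeed, this is an equality if $w\le b$, and reduces to $(w-b)^2\ge0$ otherwise. Apply it with $w=|W_{t+1}|$ and $b=B_t$. By (8), (N) and (7),

$$E_t\big[(|W_{t+1}|-B_t)^++Y_{t+1}\big]\le\frac{(1-\alpha_t)^2W_t^2+v_t\psi_t^2}{B_t}\le Y_t+\frac{v_t\psi_t^2}{B_t}.$$

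The last step uses $B_t\ge(1-\alpha_t)G_t$. Add (9) and use the lower bound on $B_t$ in (8). ∎

### 2.4 Proof of Theorem 1

Fix $\lambda>0$, and let

$$F(r)=\int_1^r\frac{\min\{\varepsilon(z),\lambda\}}{\psi(z)}\,dz,\qquad c_t=F'(\Lambda_t),\qquad Z_t=F(\Lambda_t)+2c_t\sum_iY_{t,i}.$$

The function $F$ is concave, so $c_{t+1}\le c_t$ and

$$Z_{t+1}\le F(\Lambda_t)+2c_t\sum_i\big(D_{t,i}+\alpha_{t,i}\mu_{t,i}\psi_t+Y_{t+1,i}\big).$$

Since $c_t\psi_t=\min\{\varepsilon_t,\lambda\}$, Lemma 2 gives $E_tZ_{t+1}\le Z_t+m_t$, where

$$m_t=\sum_i\Big(4v_{t,i}\min\Big\{1,\frac\lambda{\rho_{t+1,i}}\Big\}+2\lambda\alpha_{t,i}\mu_{t,i}\Big).$$

Put $\Gamma_t=Z_{t_0}+\sum_{t_0\le s<t}m_s$. Since $Z_{t_0}\le\lambda\Lambda_{t_0}$,

$$\sup_t\Gamma_t\le4K(\lambda)+\lambda X,\qquad X:=\Lambda_{t_0}+2\sum_{t,i}\alpha_{t,i}\mu_{t,i}.$$

The variable $X$ is almost surely finite and does not depend on $\lambda$.

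The sequence $\Gamma_t$ is nondecreasing, and $\Gamma_{t+1}$ is $\mathcal F_t$-measurable. Hence, for each $b>0$,

$$(Z_t+b-\Gamma_t)\,\mathbf 1\{\Gamma_t\le b\},\qquad t\ge t_0,$$

is a nonnegative supermartingale with initial value at most $b$.

If the iterates are unbounded, then $\Lambda_t\to\infty$ by Lemma 1, and so $\sup_tZ_t\ge J(\lambda)$. The maximal inequality for nonnegative supermartingales therefore yields

$$P\Big(\sup_t\|\theta_t\|=\infty\Big)\le\frac b{J(\lambda)}+P\big(4K(\lambda)+\lambda X>b\big).\tag{10}$$

If $J\equiv\infty$, let $b\to\infty$. Otherwise fix $\zeta>0$, and take $\lambda=\lambda_k$ and $b=\zeta J(\lambda_k)$. By (S3) and (3), the last probability in (10) tends to zero. The left side is thus at most $\zeta$, which was arbitrary. ∎

### 2.5 Proof of Theorem 2

By Theorem 1, (N) and (S1), the terms $\alpha_{t,i}\xi_{t+1,i}$ have absolutely summable conditional means and summable conditional variances. Their series therefore converges almost surely. Let $R_{t,i}=\sum_{s\ge t}\alpha_{s,i}\xi_{s+1,i}$, so that $R_t\to0$, and put $z_t=\theta_t-\pi^*+R_t$. Then

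$$z_{t+1,i}=(1-\alpha_{t,i})z_{t,i}+\alpha_{t,i}(\eta_{t,i}-\pi_i^*+R_{t,i}).$$

By (S2), $\prod_{s\ge t}(1-\alpha_{s,i})=0$ for every $t$. Consequently $\limsup_t|z_{t,i}|\le\limsup_t|\eta_{t,i}-\pi_i^*|$.

Let $\ell=\limsup_t\|\theta_t-\pi^*\|$, which is finite by Theorem 1. The preceding inequality and (F2) give $\ell\le\varphi(\ell)$. Hence $\ell=0$. ∎

### 2.6 Proof of Theorem 3

**Sufficiency.** Put $c=\min\{\sigma/\sqrt2,1/(2a_0)\}$. We claim that $\rho_{t+1,i}\ge ca_n$ whenever component $i$ is updated at time $t$ with index $n$.

The value of $\rho_{t,i}$ starts at $1/2\ge ca_0$ and is constant between updates. By induction and the monotonicity of $a_n$, we have $\rho_{t,i}\ge ca_n$ just before the update. The claim then follows from

$$(1-\beta_n)^2c^2a_n^2+\sigma^2\beta_na_n^2\ge c^2a_n^2.$$

Each component uses each index at most once. Hence, for every schedule,

$$K(\lambda)\le d\sigma^2\max\{1,1/c\}\,K_\beta(\lambda).$$

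Thus (5) implies (S3), and Theorem 2 applies.

**Necessity.** Suppose that (5) fails. Then $J$ is finite, and there is a constant $C$ with

$$J(\lambda)\le CK_\beta(\lambda)\quad\text{for all }\lambda>0.\tag{11}$$

For small $\lambda$ this is the failure of (5). It extends to all $\lambda$ because $J\le J(1/2)$ and $K_\beta$ is positive and nondecreasing.

Let $U(r)=\int_1^rdz/\psi(z)$, a bijection from $[1,\infty)$ onto $[0,\infty)$, and put $\bar\varepsilon=\varepsilon\circ U^{-1}$. Then

$$J(\lambda)=\int_0^\infty\min\{\bar\varepsilon(u),\lambda\}\,du.\tag{12}$$

Define $b_n=C\sum_{k<n}\beta_ka_k$. We first prove a deterministic escape result.

**Lemma 3.** *Assume (11). If $u_N\ge b_N$, and the nondecreasing sequence $\{u_n\}_{n\ge N}$ satisfies*

$$u_{n+1}-u_n\ge2C\beta_na_n\min\Big\{1,\frac{a_n}{\bar\varepsilon(u_{n+1})}\Big\},\tag{13}$$

*then $u_n\to\infty$.*

*Proof.* Since $K_\beta(\lambda)\le\lambda\sum_k\beta_ka_k$, (3) and (11) give $b_n\to\infty$. Taking $\lambda=\bar\varepsilon(b_n)$ in (11) gives

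$$\lambda b_n+\int_{b_n}^\infty\bar\varepsilon\le\lambda b_n+C\sum_{k\ge n}\beta_ka_k^2.\tag{14}$$

Suppose that $u_n\uparrow u_\infty<\infty$, and let $m$ be the last index with $u_m\ge b_m$. Split the indices $k\ge m$ into the set $I_1$, where $a_k\ge\bar\varepsilon(u_{k+1})$, and its complement $I_2$. For every $n>m$,

$$2C\sum_{k\in I_1,\,k<n}\beta_ka_k\le u_n-u_m<b_n-b_m=C\sum_{m\le k<n}\beta_ka_k.$$

So all partial sums of $(\mathbf 1_{I_2}(k)-\mathbf 1_{I_1}(k))\beta_ka_k$ are nonnegative. Summation by parts against the nonincreasing sequence $a_k$ gives

$$\sum_{k\in I_2}\beta_ka_k^2\ge\frac12\sum_{k\ge m}\beta_ka_k^2.$$

For $k\in I_2$, (13) implies $\int_{u_k}^{u_{k+1}}\bar\varepsilon\ge2C\beta_ka_k^2$. Using (14), we obtain

$$\int_{u_m}^{u_\infty}\bar\varepsilon\ge C\sum_{k\ge m}\beta_ka_k^2\ge\int_{b_m}^\infty\bar\varepsilon.$$

This is impossible, since $u_m\ge b_m$, $u_\infty<\infty$ and $\bar\varepsilon>0$. ∎

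We now construct the divergent process $\theta=(x,y)$ for the map (6). This map satisfies (F1) with $r_0=1$, and (F2) with $\pi^*=0$ and $\varphi=f$. The component $x$ will receive occasional upward jumps, and $y$ will store the gains.

*Step 1: parameters.* Set

$$\sigma=\max\{4,48C\},\qquad V=\sigma^2\sum_n\beta_na_n^2,\qquad \underline H_n(y)=\max\{4\sigma a_n,16\varepsilon(y)\}.$$

The conditions on the clock force $a_n\to0$, and finiteness of $J$ forces $\varepsilon(r)\to0$. Fix $L>0$. Choose $N$ with $4\sigma a_N\le1$, and then $y^0\ge1$ with

$$16\varepsilon(y^0)\le1,\qquad U(y^0)\ge b_N+(L+2)/6.\tag{15}$$

Start at $x=y=y^0$, and update only $x$, without noise, for $N$ steps. Afterwards $x\ge f(y^0)$.

*Step 2: trials and transfers.* We perform a sequence of *trials*, each consisting of one update of $x$ alone. The trial with clock index $n$ has a height $H_n\le1$, and begins with

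$$H_n\ge\underline H_n(y),\qquad x\ge y-H_n\psi(y)/4.\tag{16}$$

The first trial has index $N$ and height $H_N=1$, so it satisfies (16).

At trial $n$, draw a Bernoulli variable $\chi_n$ with conditional mean $p_n=\sigma^2\beta_na_n^2/H_n^2\le\beta_n/16$, and use the noise

$$\xi=H_n\psi(y)(\chi_n-p_n)/\beta_n.$$

Its conditional mean is zero, and its conditional variance is at most $\sigma^2s_n^2\psi(y)^2$, as (N) requires. Since $f(y)\ge y-H_n\psi(y)/16$, the new value of $x$ satisfies

$$x^+\ge y-(1-\beta_n/2)H_n\psi(y)/4+\chi_nH_n\psi(y).\tag{17}$$

Suppose $\chi_n=1$. Then $x^+\ge r:=y+3H_n\psi(y)/4$. We have $\psi(r)\le2\psi(y)$ and $\varepsilon(r)\le H_n/16$, so

$$f(x^+)\ge f(r)\ge y+5H_n\psi(y)/8.$$

In this case we perform a *transfer*. Hold $x$ fixed, and update $y$ without noise until the product of the factors $1-\alpha$ over these updates is first at most $1/5$. The steps in a transfer sum to at least $4/5$ and to less than $\log5+1<3$. The resulting value $y^+$ satisfies

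$$y+H_n\psi(y)/2\le y^+\le x^+,\qquad U(y^+)-U(y)\ge\frac{H_n/2}{1+H_n/2}\ge\frac{H_n}3.\tag{18}$$

If $\chi_n=0$, there is no transfer, and $y^+=y$.

The next trial has index $n'=n+1$, except that with a global clock a transfer uses up some indices. We call those indices *skipped*. Set

$$H_{n'}=\max\{(1-\beta_n/2)H_n,\ \underline H_{n'}(y^+)\}.$$

Then $H_{n'}\le H_n$, and (17) and (18) show that (16) holds again.

Finally, let

$$S_n=\sum_{\text{trials }k<n}\chi_kH_k,\qquad M_n=\sum_{\text{trials }k<n}(\chi_k-p_k)H_k.$$

If $M$ ever falls below $-L$, abandon the trials and update both components without noise from then on. Along the trials, $M$ is a martingale with total conditional variance at most $V$. By Kolmogorov's inequality, the event $\Omega_0$ that we never abandon the trials has probability at least $1-V/L^2$.

*Step 3: escape on $\Omega_0$.* For $n\ge N$, let $y_n$ be the value of $y$ at the start of the first trial with index at least $n$. By (18),

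$$U(y_n)\ge U(y^0)+S_n/3.\tag{19}$$

Put $w_k=\sigma^2\beta_ka_k^2/\underline H_k(y_k)$, so that $w_k\le\sigma\beta_ka_k/4\le1/16$. The indices $N\le k<n$ are of three kinds.

- *Trials with $H_k=\underline H_k(y_k)$.* Here $w_k=p_kH_k$. These terms sum to at most $S_n-M_n\le S_n+L$.
- *Trials with $H_k>\underline H_k(y_k)$.* Either $k=N$, or $H_k=(1-\beta_j/2)H_j$ for the preceding trial $j$. In the latter case $w_k\le\beta_jH_j/16=(H_j-H_k)/8$. Since the heights are nonincreasing, these terms sum to less than $1$.
- *Skipped indices.* If $k$ belongs to the transfer after trial $j$, then $w_k\le\beta_kH_j/16$. These terms sum to at most $3S_n/16$.

It follows that $\sum_{k=N}^nw_k\le2S_n+L+2$. Define

$$u_n=b_N+\frac16\sum_{N\le k<n}w_k.$$

By (15) and (19), $u_{n+1}\le U(y_n)$, so $\varepsilon(y_n)\le\bar\varepsilon(u_{n+1})$. Since $\sigma\ge4$, this gives $\underline H_n(y_n)\le4\sigma\max\{a_n,\bar\varepsilon(u_{n+1})\}$. Therefore

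$$u_{n+1}-u_n=\frac{w_n}6\ge\frac\sigma{24}\beta_na_n\min\Big\{1,\frac{a_n}{\bar\varepsilon(u_{n+1})}\Big\}.$$

Since $\sigma\ge48C$, Lemma 3 shows that $u_n\to\infty$. Hence $S_n\to\infty$ and $y_n\to\infty$. The component $y$ never decreases on $\Omega_0$, so $\|\theta_t\|\to\infty$ there.

*Step 4: admissibility.* Assumption (S1) holds because the clock is regular and there is no bias. Assumption (S2) is immediate outside $\Omega_0$. On $\Omega_0$ there are infinitely many transfers, so the steps of $y$ have infinite sum. Also, $M_n$ converges almost surely while $S_n\to\infty$, so $\sum_{\text{trials}}p_kH_k=\infty$. Since $p_kH_k\le\beta_k/16$, the steps of $x$ have infinite sum as well.

Taking $L$ large completes the proof. ∎

### 2.7 Proofs of the Corollaries

*Proof of Corollary 1.* If (4) holds, then (S3) is automatic and Theorem 2 applies. Otherwise $\int_0^\infty\bar\varepsilon<\infty$, and we construct a regular clock that violates (5). Set

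$$u_0=0,\qquad a_n=\bar\varepsilon(u_n),\qquad u_{n+1}=u_n+a_n^3,\qquad\beta_n=a_n^2,\qquad s_n=1.$$

Since $\bar\varepsilon$ is positive and nonincreasing, $a_n$ is nonincreasing and $u_n\to\infty$. Hence $\sum_n\beta_n\ge\sum_na_n^3=\infty$. For $n\ge1$,

$$\beta_n^2\le a_{n-1}^3a_n\le\int_{u_{n-1}}^{u_n}\bar\varepsilon,$$

so the clock is regular. Finally, (12) gives

$$K_\beta(\lambda)=\sum_n(u_{n+1}-u_n)\min\{\bar\varepsilon(u_n),\lambda\}\ge J(\lambda).$$

Theorem 3 now supplies a divergent admissible process. ∎

*Proof of Corollary 2.* Splitting the sum at $n\asymp\lambda^{-2/\nu}$ gives, as $\lambda\downarrow0$,

$$K_\beta(\lambda)\asymp\begin{cases}\lambda^{4-2/\nu},&1/2<\nu<2/3,\\ \lambda\log(1/\lambda),&\nu=2/3,\\ \lambda,&2/3<\nu\le1.\end{cases}$$

In part 1, $\bar\varepsilon(u)\asymp u^{-q}$. If $q\le1$, then $J\equiv\infty$ and $2q/(3q+1)\le1/2$, so both conditions hold. If $q>1$, then (12) gives $J(\lambda)\asymp\lambda^{1-1/q}$, and comparing exponents gives the claim.

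In part 2 with $\kappa<1$, we have $\bar\varepsilon(u)\asymp u^{-q/(1-\kappa)}$, so the same calculation applies with $q/(1-\kappa)$ in place of $q$. If $\kappa=1$, then $J(\lambda)\asymp\lambda\log(1/\lambda)$, and (5) holds exactly when $\nu>2/3$. ∎

## 3 Applications to Reinforcement Learning

Consider a Markov decision process with finitely many states $x$ and actions $u$, transition probabilities $P^u_{xy}$, and mean rewards $R(x,u)$. Nonlinear discounting [2, 18] replaces multiplication by a discount factor with a function $\delta:\mathbb R\to\mathbb R$. We study the Bellman map

$$(TQ)(x,u)=R(x,u)+\sum_yP^u_{xy}\,\delta\big(\max_wQ(y,w)\big).$$

Assume that $\delta(0)=0$ and that $|\delta(z)-\delta(z')|<|z-z'|$ for $z\ne z'$. Assume also that, for a profile with $\psi(r)=r$ and $r\varepsilon(r)\to\infty$,

$$|\delta(z)|\le\big(1-2\varepsilon(|z|)\big)|z|\qquad\text{for }|z|\ge1.$$

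At time $t$, the learner chooses a batch of state-action pairs using any past information. For each pair in the batch, a simulator returns a successor $y$ with conditional law $\tilde P^u_{x\cdot}$, where $\tilde P^u_{xy}>0$ whenever $P^u_{xy}>0$. It also returns a reward $\hat R$ with conditional mean $R(x,u)$ and uniformly bounded conditional variance. With $\alpha$ given by a local or global clock, the update is

$$Q_{t+1}(x,u)=(1-\alpha)Q_t(x,u)+\alpha\Big[\hat R+\frac{P^u_{xy}}{\tilde P^u_{xy}}\,\delta\big(\max_wQ_t(y,w)\big)\Big].$$

The importance weights can exceed one, so individual updates need not be nonexpansive.

**Theorem 4.** *The map $T$ has a unique fixed point $Q^*$. Suppose that $\sum_n\beta_n^2<\infty$ and that (S2) holds. Then $Q_t\to Q^*$ almost surely in each of the following cases:*

1. *$\int_1^\infty\varepsilon(r)\,dr/r=\infty$.*
2. *$\{\beta_n\}$ is nonincreasing and satisfies (5) with $s_n\equiv1$.*

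*Proof.* For all sufficiently large $r$ and all $\|Q\|\le r$,

$$\|TQ\|\le\|R\|+1+(1-2\varepsilon(r))r\le f(r).$$

This gives (F1) for $\eta_t=TQ_t$, and a fixed point by Brouwer's theorem. The map $T$ strictly decreases distances, so the fixed point is unique.

The function $\varphi(r)=\max_{\|Q-Q^*\|\le r}\|TQ-Q^*\|$ is continuous and nondecreasing. By compactness, $\varphi(r)<r$ for $r>0$, so (F2) holds.

The bracketed target is an unbiased estimate of $(TQ_t)(x,u)$. Its conditional variance is at most a constant times $(1\vee\|Q_t\|)^2$, which gives (N) and (S1). Now apply Corollary 1 in the first case and Theorem 3 in the second. ∎

For example, take

$$\delta(z)=z-\frac{z}{2\log(3+|z|)},\qquad\varepsilon(r)=\frac1{4\log(3+r)}.$$

Then $0<\delta'<1$ and the first case applies. With a local Robbins–Monro clock, it is therefore enough that each pair be updated infinitely often.

In this example $T(z\mathbf 1)-T(0)=\delta(z)\mathbf 1$ and $\delta(z)/z\to1$. Thus $T$ is not a contraction in any norm, and the scaling limit of $TQ-Q$ vanishes on constant vectors. Neither the contraction theorems of [12, 17] nor the stability tests of [7, 20] apply.

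## 4 Conclusions and Future Work

We have replaced the uniform contraction constant in the convergence theorem for BASA by an exact condition. The integral test (4) identifies the profiles for which the usual step size assumptions suffice. The ratio test (5) settles the question for each regular clock, and gives the same answer for local and global clocks.

Necessity here is a worst-case statement. The counterexample uses an adaptive schedule and a sufficiently large noise level, and a particular map or schedule may converge when (5) fails. Exact criteria for schedules fixed in advance, and for individual nonmonotone clocks, are not obtained here.
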